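\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\I}{\mathcal{I}_{\mathbf{n}}}
\newcommand{\J}{\mathcal{J}}
\begin{document}

\begin{center}
{\Large\textbf{Dimension reduction in spatial regression without site locations: the limits of kernel SAVE}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Kernel sliced average variance estimation (SAVE) for random fields ignores the sites of the $n$ observations. We determine what this costs for strongly mixing fields with a bounded standardized predictor, a response density bounded above and below on $[0,1]$, and $L^2$ smoothness $s$. Without the sites, the effective dimension reduction space can be estimated uniformly consistently if and only if the smallest nonzero eigenvalue of the SAVE matrix is of larger order than $n^{-2s/(2s+1)}$. The lower bound already holds for 2-dependent fields, where using the sites lowers the threshold to $n^{-4s/(4s+1)}$. Among estimators of the SAVE matrix that ignore the sites, suitably tuned kernel SAVE has the minimax rate, which is $n^{-1/2}$ exactly when $s\geq1/2$. For finite-range dependence and $s\geq 1/2$, we also find the minimax rate for the space when only the observations in a subcube are located.

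\bigskip
\noindent\textbf{AMS subject classifications:} 62G05, 62G20, 62M30.

\noindent\textbf{Key words:} SAVE; spatial data; minimax lower bound; permutation invariance.

\section{Introduction}

In the regression model of Li \cite{li}, a real response $Y$ depends on a predictor $X\in\mathbb{R}^d$ through $N<d$ linear combinations:
\begin{equation}\label{model}
Y=g(\beta_1^TX,\dots,\beta_N^TX,\varepsilon),
\end{equation}
with $g$ unknown and $\varepsilon$ independent of $X$. The span of the $\beta_j$ is the effective dimension reduction (EDR) space. Sliced inverse regression (SIR) \cite{li} and SAVE \cite{cw} estimate it from conditional moments of $X$ given $Y$. Their kernel versions \cite{zf,zz} were carried over to random fields by Loubes and Yao \cite{ly} and by Affossogbe, Nkiet and Ogouyandjou \cite{ano}. The latter state root-$n$ consistency for the SAVE matrix, and consistency for the directions, with at least three derivatives and mixing coefficients $O(t^{-\theta})$, $\theta>2L$, on $\mathbb{Z}^L$.

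For independent data, plug-in estimators of this kind can be improved by bias correction; see \cite{lz} for SAVE. Quadratic functionals are then root-$n$ estimable down to smoothness $1/4$ \cite{br,bm}, and signals of squared size $n^{-4s/(4s+1)}$ can be detected \cite{is}. We ask how much of this improvement is available for spatial data. The estimator of \cite{ano} is a symmetric function of the observations, and so are its leave-one-out and $U$-statistic corrections. We find the minimax rates over \emph{all} symmetric estimators, for the EDR space and for the SAVE matrix. Dependence of range two is enough to remove the whole gain in rate. We also determine how many observations must be located to restore it for the EDR space.

The closest result that we know is Theorem 1.6 of Garg et al.\ \cite{garg}. Given two draws from each of many distributions on a finite set, they show that testing uniformity of the average distribution from the pooled sample, at a fixed separation, needs a sample size linear in the support size. Their sample is not stationary, and their bound does not give a rate. Our construction uses an old observation: heterogeneity can imitate clustering \cite{bart}, and a Poisson law mixed formally by a normal law is a law of singles and pairs \cite{kk}. On the positive side, quadratic functionals of $m$-dependent sequences are estimated with incomplete $U$-statistics in \cite{ks}. The term $(n\lambda)^{-1/2}$ in our rates is known for SIR with independent data \cite{lin}. Our lower bound for fully located data is a standard mixture argument \cite{is}, included for comparison.

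Section 2 defines the estimators, Section 3 states the assumptions and results, and Section 4 contains the proofs.

\section{Estimation of SAVE with and without site locations}

Let $Z=\Sigma^{-1/2}(X-\E X)$, where $\Sigma=Cov(X)$. As in \cite{ano}, we observe a strictly stationary field $W_\bi=(Z_\bi,Y_\bi)$, $\bi\in\mathbb{Z}^L$, with the marginal law of $(Z,Y)$, on $\I=\prod_{j=1}^L\{1,\dots,n_j\}$. Write $n=n_1\cdots n_L$, and let $n_1$ be the longest side. Let $f$ be the density of $Y$, and put
\[
r(y)=\E(Z|Y=y),\quad R(y)=\E(ZZ^T|Y=y),\quad m=fr,\quad M=fR.
\]
The SAVE matrix is
\[
\Gamma=\E\big[(I_d-Cov(Z|Y))^2\big]=-I_d+\E\,\Upsilon(r(Y),R(Y)),
\]
where $\Upsilon(r,R)=2rr^T+(R-rr^T)^2$. Given a kernel $K$, a bandwidth $b$ and a floor $e>0$, let $K_b=b^{-1}K(\cdot/b)$ and
\[
(\widehat f,\widehat m,\widehat M)(y)=\frac1n\sum_{\bi\in\I}K_b(y-Y_\bi)\,(1,Z_\bi,Z_\bi Z_\bi^T),\qquad
(\widehat r,\widehat R)=\frac{(\widehat m,\widehat M)}{\max(e,\widehat f)}.
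\]
The estimator of \cite{ano} is
\[
\widehat\Gamma_{\mathbf n}=-I_d+\frac1n\sum_{\bi\in\I}\Upsilon(\widehat r(Y_\bi),\widehat R(Y_\bi))-2\overline Z\,\overline Z^T .
\]

Let $\J\subset\I$ be a fixed set of $n_0$ sites, called the located sites. An estimator is \emph{$\J$-symmetric} if it is a function of
\[
\mathcal D_\J=\Big((W_\bi)_{\bi\in\J},\ \sum_{\bi\in\I\setminus\J}\delta_{W_\bi}\Big).
\]
For $\J=\emptyset$ we call it \emph{symmetric}. Thus $\widehat\Gamma_{\mathbf n}$ is symmetric, and every estimator is $\I$-symmetric.

For the EDR space we use a density-weighted relative of $\Gamma$. Cut $[0,1]$ into $H$ equal slices $I_1,\dots,I_H$. Let $(\phi_l)$ be an orthonormal basis of the functions that are polynomials of degree less than $s$ on each slice. Form the matrices with $d$ rows
\[
U_\bi=(Z_\bi Z_\bi^T-I_d,\ Z_\bi),\qquad V_\bi=(\phi_1(Y_\bi)U_\bi,\ \phi_2(Y_\bi)U_\bi,\dots),\qquad \Theta=\E V_\bi .
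\]
Let $\overline V$, $\overline V_-$ and $\overline V_+$ be the averages of $V_\bi$ over $\I$, over its part $i_1\leq n_1/3$ and over its part $i_1>2n_1/3$. We estimate $\Delta_H=\Theta\Theta^T$ by one of
\begin{gather*}
\widehat\Delta_1=\overline V\,\overline V^T,\qquad
\widehat\Delta_2=\tfrac12\big(\overline V_-\overline V_+^T+\overline V_+\overline V_-^T\big),\\
\widehat\Delta_3=\overline V\,\overline V^T-\frac1{n^2}\sum_{\|\bk\|\leq\ell}|\I\cap(\I-\bk)|\ \widehat\Omega_\bk .
\end{gather*}
In the last one, $\ell$ is an integer bounding the range of dependence, $\J$ is a cube of side at least $2\ell$, and $\widehat\Omega_\bk$ is the average of $V_\bi V_{\bi+\bk}^T$ over the $\bi$ with $\bi,\bi+\bk\in\J$. So $\widehat\Delta_1$ is symmetric and $\widehat\Delta_3$ is $\J$-symmetric. In each case the EDR space is estimated by the span of the $N$ leading eigenvectors.

\section{Assumptions and asymptotic results}

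Matrices carry the Frobenius norm. Write $s=s_0+\alpha$, with $s_0\geq0$ an integer and $0<\alpha\leq1$. For $g$ on $[0,1]$ with $s_0$ weak derivatives, put
\[
\|g\|_{s,p}=\sum_{j=0}^{s_0}\|g^{(j)}\|_p+\sup_{0<t<1}t^{-\alpha}\|g^{(s_0)}(\cdot+t)-g^{(s_0)}\|_{L^p[0,1-t]} .
\]
Fix $L\geq1$, $1\leq N<d$, $s>0$, $B\geq2$ and $D\geq2\sqrt d$. Fix also a nonincreasing function $\chi$ with $\chi(2)\geq1/4$ and $\chi(t)\to0$ as $t\to\infty$.

\medskip
\noindent\textbf{Assumption 3.1.} $\|Z\|\leq D$, $Y\in[0,1]$, and $B^{-1}\leq f\leq B$ on $[0,1]$.

\medskip
\noindent\textbf{Assumption 3.2.} Every entry $g$ of $f$, $m$ and $M$ satisfies $\|g\|_{s,2}\leq B$.

\medskip
\noindent\textbf{Assumption 3.3.} For all $S,S'\subset\mathbb{Z}^L$, $A\in\sigma(W_\bi,\bi\in S)$ and $A'\in\sigma(W_\bi,\bi\in S')$,
\[
|\mathbb{P}(A\cap A')-\mathbb{P}(A)\mathbb{P}(A')|\leq\chi(\mathrm{dist}(S,S')).
\]

\noindent\textbf{Assumption 3.4.} Model (\ref{model}) holds, the range of $\Gamma$ is the $N$-dimensional EDR space of $Z$, and the nonzero eigenvalues of $\Gamma$ are at least $\lambda$.

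\medskip
\noindent\textbf{Assumption 3.5.} $K$ is an even Lipschitz probability density on $\mathbb{R}$ with support in $[-1,1]$, $0<b\leq1/2$, and $0<e\leq1/(4B)$.

\medskip
Assumption 3.3 is the mixing condition of \cite{ano}. Call a field $\ell$-dependent if sets of sites at distance greater than $\ell$ are independent. The requirement $\chi(2)\geq1/4$ ensures that 2-dependent fields are allowed. The other assumptions differ from those of \cite{ano}, where $f>0$ on $\mathbb{R}$ with a tail condition, smoothness is measured in the supremum norm, and $\Gamma$ is positive definite.

Let $\mathcal P$ be the class of fields satisfying Assumptions 3.1--3.3, and $\mathcal P(\lambda)$ the subclass that also satisfies Assumption 3.4. With $\Pi$ the orthogonal projector onto the range of $\Gamma$, define
\[
\mathcal R(\lambda,\J)=\inf_{\widehat\Pi\ \J\text{-symmetric}}\ \sup_{\mathcal P(\lambda)}\E\|\widehat\Pi-\Pi\|,\qquad H_\lambda=\lambda^{-1/(2s)} .
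\]
The positive constants $c,C$, and those implied by $\asymp$, depend only on the fixed quantities and on $K$. All results are for $n$ larger than such a constant.

\begin{theorem}\label{edr}
There is $\lambda_0>0$ such that the following hold uniformly in $0<\lambda\leq\lambda_0$.

(i) Without locations,
\[
\mathcal R(\lambda,\emptyset)\asymp\min\Big\{1,\ \frac1{\sqrt{n\lambda}}+\frac{H_\lambda}{n\lambda}\Big\}.
\]

(ii) If $\chi(t)=O(t^{-\theta})$ with $\theta\geq2L/(4s+1)$, then
\[
\mathcal R(\lambda,\I)\asymp\min\Big\{1,\ \frac1{\sqrt{n\lambda}}+\frac{\sqrt{H_\lambda}}{n\lambda}\Big\}.
\]

(iii) If $s\geq1/2$, $\chi(t)=0$ for $t>\ell$, and $\J$ is a cube of $n_0\geq1$ sites, then
\[
\mathcal R(\lambda,\J)\asymp\min\Big\{1,\ \frac1{\sqrt{n\lambda}}+\frac{H_\lambda}{n\lambda\sqrt{\min(n_0,H_\lambda)}}\Big\}.
\]
This last lower bound holds for every set $\J$ of $n_0$ sites.

All the lower bounds hold on the subclass of 2-dependent fields with $f=1$, $r=0$ and i.i.d.\ predictors $Z_\bi$ of a known spherical law.
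\end{theorem}

The rates are attained through $\widehat\Delta_1$, $\widehat\Delta_2$ and $\widehat\Delta_3$ respectively, with $H\asymp H_\lambda$. These estimators use $s$ and $\lambda$.

\begin{corollary}\label{thr}
In the three cases of Theorem \ref{edr}, and for $\lambda=\lambda_n\leq\lambda_0$, the minimax risk tends to zero if and only if $\lambda_n$ is of larger order than, respectively,
\[
n^{-\frac{2s}{2s+1}},\qquad n^{-\frac{4s}{4s+1}},\qquad (n\sqrt{n_0})^{-\frac{2s}{2s+1}}+n^{-\frac{4s}{4s+1}} .
\]
\end{corollary}

In case (iii), therefore, of the order of $n^{2/(4s+1)}$ located sites are necessary and sufficient to reach the threshold of fully located data. For $s=3$, locating $n^{2/13}$ sites moves the threshold from $n^{-6/7}$ to $n^{-12/13}$.

\begin{theorem}\label{save}
Let $\bar s=\min(s,1)$. Under Assumption 3.5,
\begin{equation}\label{kernel}
\sup_{\mathcal P}\E\|\widehat\Gamma_{\mathbf n}-\Gamma\|\leq C\Big(\frac1{\sqrt n}+\frac1{nb}+b^{2\bar s}+b^{\bar s+1/2}\Big).
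\end{equation}
Moreover, with the infimum taken over symmetric estimators,
\begin{equation}\label{minimax}
\inf_{\widetilde\Gamma}\ \sup_{\mathcal P}\E\|\widetilde\Gamma-\Gamma\|\asymp n^{-1/2}+n^{-2s/(2s+1)},
\end{equation}
and $\widehat\Gamma_{\mathbf n}$ attains this rate with $b=n^{-\max\{1/2,\,1/(2s+1)\}}$.
\end{theorem}

No rate of mixing is needed here. We prove (\ref{kernel}) directly, because the bound of \cite[Theorem 3.1]{ano} contains the term $(be)^{-1}\sqrt{\log n/n}$ and so does not yield the root-$n$ rate.

\begin{corollary}\label{gap}
On the subclass of $\mathcal P$ formed by the 2-dependent fields with $f=1$ and $r=0$, the minimax rate of symmetric estimators of $\Gamma$ is still (\ref{minimax}), whereas $\widehat\Delta_2$ with $H=\lceil n^{2/(4s+1)}\rceil$ has risk $O(n^{-1/2}+n^{-4s/(4s+1)})$. For $1/4\leq s<1/2$, root-$n$ estimation on this subclass is thus possible, but not by a symmetric estimator.
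\end{corollary}

\noindent\textbf{Remark.} The gap in Corollary \ref{thr} persists if Assumption 3.2 uses $\|\cdot\|_{s,\infty}$, as in \cite{ano}. The upper bounds and part (ii) of Theorem \ref{edr} are then unchanged. The lower bound in (i) holds with $(\lambda\log n)^{-1/(2s)}$ in place of $H_\lambda$; see Section 4.2.

\section{Proofs}
\subsection{Preliminary results}

The first lemma is due to Bradley \cite{b92,b93}. We recall the short arguments.

\begin{lemma}\label{mix}
Let Assumption 3.3 hold and let $S,S'$ be finite sets of sites.

(a) Square-integrable functions of $(W_\bi)_{\bi\in S}$ and of $(W_\bi)_{\bi\in S'}$ have correlation at most $2\pi\chi(\mathrm{dist}(S,S'))$ in absolute value.

(b) If $g(W_\bi)$ is centered with values in a separable Hilbert space, then $\E\|\sum_{\bi\in S}g(W_\bi)\|^2\leq C|S|\,\E\|g(W_{\mathbf 0})\|^2$.
\end{lemma}

\noindent\textit{Proof.} (a) Standardize the two variables and let $\rho$ be their correlation. Sum $k$ translates of the pair and divide by $\sqrt k$. Let the distances between the translates tend to infinity, and then let $k\to\infty$. By mixing and the central limit theorem, the limit is a Gaussian pair with correlation $\rho$. The indicators that its coordinates are positive have covariance $\arcsin(\rho)/(2\pi)$. Assumption 3.3, applied to the unions of the translates, bounds its absolute value by $\chi(\mathrm{dist}(S,S'))$.

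(b) It suffices to treat real $g$ and a set $S$ in one coset of $t_0\mathbb{Z}^L$, where $2\pi\chi(t_0)\leq1/2$. Let $v$ be the variance of the sum and $v_0$ the sum of the variances. Split $S$ in two by fair coin tosses. On average, the two partial sums have covariance $(v-v_0)/4$, and their variances add up to $(v+v_0)/2$. By (a), $(v-v_0)/4\leq(v+v_0)/8$, so $v\leq3v_0$. \hfill$\square$

\bigskip
We now build the regressions used in the lower bounds. Let $\nu$ be the equal mixture of the uniform laws on the centered balls of radii $\varrho$ and $2\varrho$, where $\varrho^2=2(d+2)/5$. It has covariance $I_d$, and $2\varrho\leq D$. Under $\nu$, the function $\E(z_2^2|z_1=t)$ equals $(4\varrho^2-t^2)/(d+1)$ for $\varrho<|t|<2\varrho$ and is strictly smaller for $|t|<\varrho$. This even function is therefore linearly independent of $1$ and $t^2$. By density of polynomials, there is an even polynomial $h$, with $|h|\leq1$ on $[-2\varrho,2\varrho]$, such that
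\[
\int h(z_1)\,d\nu=\int h(z_1)z_2^2\,d\nu=0,\qquad \gamma:=\int h(z_1)z_1^2\,d\nu>0 .
\]
By spherical symmetry, for every unit vector $u$,
\begin{equation}\label{h}
\int h(u^Tz)\,(1,z,zz^T)\,d\nu=(0,0,\gamma uu^T).
\end{equation}

Fix a nonzero $C^\infty$ function $\psi$ with support in $(0,1)$, $|\psi|\leq1$ and $\int\psi=0$. For $1\leq k\leq H$ and $0\leq t\leq\pi/2$, put
\[
\psi_k(y)=\psi(Hy-k+1),\quad u_t=(\cos t,\sin t,0,\dots,0)^T,\quad g_{k,t}(z,y)=\psi_k(y)h(u_t^Tz).
\]
Both $g_{k,t}$ and its $t$-derivative $\dot g_{k,t}$ are bounded by a constant and vanish for $y\notin I_k$. Let $P_0$ be the product of $\nu$ and the uniform law on $[0,1]$. Densities are taken with respect to $P_0$ or its powers. For $x\in\mathbb{R}^H$, let
\[
p_{x,t}(z,y)=1+a\psi(y)\sum_{j=3}^{N+1}h(z_j)+a\sum_{k=1}^Hx_kg_{k,t}(z,y).
\]
Let $\Pi_*$ be the projector onto the coordinates $3,\dots,N+1$ (zero if $N=1$), and let $\Pi_t=u_tu_t^T+\Pi_*$.

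\begin{lemma}\label{family}
There is $c_1>0$ with the following property. Let $0<\tau\leq1$ and $a=2\sqrt\lambda/(\tau\gamma\|\psi\|_2)$. Suppose that $H\leq c_1a^{-1/s}$, that $a(N+\max_k|x_k|)\leq1/2$, and that
\begin{equation}\label{good}
\frac14\leq\frac1H\sum_kx_k^2\leq4 .
\end{equation}
Then $p_{x,t}\geq1/2$, and the law with density $1+\tau(p_{x,t}-1)$ satisfies Assumptions 3.1, 3.2 and 3.4, with $Z\sim\nu$, $f=1$, $r=0$ and $\Pi=\Pi_t$.
\end{lemma}

\noindent\textit{Proof.} Since $\int\psi=0$, we have $Z\sim\nu$. Put $g=\sum_kx_k\psi_k$. By (\ref{h}), $f=1$, $r=0$ and $R=I_d+\tau a\gamma(g\,u_tu_t^T+\psi\,\Pi_*)$. Hence
\[
\Gamma=4\lambda\Big(\frac1H\sum_kx_k^2\ u_tu_t^T+\Pi_*\Big).
\]
The law of $Y$ given $Z$ depends only on $\Pi_tZ$, which gives (\ref{model}) by the quantile transformation. By (\ref{good}), $\|g^{(j)}\|_2\leq CH^j$ for $j\leq s_0+1$. An increment of $g^{(s_0)}$ of step $v$ thus has norm at most $CH^{s_0}\min(1,vH)\leq CH^sv^\alpha$. So the entries of $M-I_d$ have $\|\cdot\|_{s,2}$ norm at most $CaH^s$, which is at most $1$ for small $c_1$. \hfill$\square$

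\bigskip
The next lemma is the main step. If $x$ is nearly Gaussian, a rotation of the direction $u_t$ can be cancelled by changing the joint law of pairs of observations in the same slice. For $\kappa>0$, define on pairs $(w,w')$
\[
q_t=H\sum_k\mathbf 1_{I_k}(y)\mathbf 1_{I_k}(y')-\kappa\sum_k\big(g_{k,t}\otimes g_{k,t}-g_{k,0}\otimes g_{k,0}\big).
\]
Then
\begin{equation}\label{q}
|q_t-q_0|\leq C(\kappa t/H)\,q_0 .
\end{equation}
When $\kappa t/H$ is small, $q_t$ is therefore a probability density. Both of its marginals are $P_0$, and $(z,z')$ has law $\nu\otimes\nu$.

\begin{lemma}\label{poisson}
Let $\mu_1,\mu_2>0$, $\kappa=\mu_1^2a^2/(2\mu_2)$, $T\geq1$ and $a(N+T)\leq1/2$. Suppose that $q_t\geq0$ for $0\leq t\leq\vartheta$. Let the $x_k$ be independent standard normal variables conditioned to lie in $[-T,T]$. Given $x$, form a point measure $\Xi$ from a Poisson$(\mu_1)$ number of draws from $p_{x,t}$ and from both members of a Poisson$(\mu_2)$ number of draws from $q_t$, all independent. The unconditional law $\mathcal L_t$ of $\Xi$ satisfies
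\[
d_{TV}(\mathcal L_0,\mathcal L_\vartheta)\leq C\mu_1a\,\exp(-T^2/2).
\]
\end{lemma}

\noindent\textit{Proof.} For a measurable $F$ with $|F|\leq1$, and for fixed $(x,t)$, put
\[
\Phi=\E F(\Xi),\qquad F_1(w)=\E F(\Xi+\delta_w),\qquad F_2(w,w')=\E F(\Xi+\delta_w+\delta_{w'}).
\]
Expand these as series over the two Poisson counts. The series can be differentiated term by term, because the densities and their derivatives are bounded. Put $G_k=\int\dot g_{k,t}F_1\,dP_0$. The identity $j\pi_j=\mu\pi_{j-1}$ for Poisson$(\mu)$ weights gives
\begin{align*}
\partial_t\Phi&=\mu_1a\sum_kx_kG_k+\mu_2\int\dot q_tF_2\,dP_0^{\otimes2},\\
\partial_{x_k}G_k&=\mu_1a\int(\dot g_{k,t}\otimes g_{k,t})F_2\,dP_0^{\otimes2}.
\end{align*}
Since $F_2$ is symmetric and $2\kappa\mu_2=\mu_1^2a^2$, it follows that
\[
\partial_t\Phi=\mu_1a\sum_k\big(x_kG_k-\partial_{x_k}G_k\big).
\]
With $\varphi$ the standard normal density,
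\[
\int_{-T}^T(x_kG_k-\partial_{x_k}G_k)\varphi(x_k)\,dx_k=-\big[G_k\varphi(x_k)\big]_{x_k=-T}^{x_k=T}.
\]
As $|G_k|\leq C/H$, the average of $\partial_t\Phi$ over $x$ is at most $C\mu_1a\exp(-T^2/2)$ in absolute value. Integrate over $t$. \hfill$\square$

\bigskip
We say that an angle $\vartheta$ is \emph{hidden from} $\mathcal D_\J$ if there are two priors on the subclass of $\mathcal P(\lambda)$ described in Theorem \ref{edr}, one with $\Pi=\Pi_0$ and one with $\Pi=\Pi_\vartheta$, under which the laws of $\mathcal D_\J$ are at total variation distance at most $1/2$. Le Cam's two-point argument then gives
\begin{equation}\label{lecam}
\mathcal R(\lambda,\J)\geq\tfrac14\|\Pi_0-\Pi_\vartheta\|\geq c\,\vartheta .
\end{equation}

\begin{lemma}\label{field}
There is $c_0>0$ such that, if $1/n\leq\lambda\leq n^{-s/(s+1)}$ and $n_0\lambda\leq c_0$, the angle
\[
\vartheta=\min\Big\{\frac\pi2,\ \frac{c_0H_\lambda}{n\lambda\sqrt{1+n_0}}\Big\}
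\]
is hidden from $\mathcal D_\J$.
\end{lemma}

\noindent\textit{Proof.} We shall choose a small constant $\tau<1/2$, then a small $c_0\leq1/16$, and then take $n$ large. Note that $n_0\leq n/16$. Take $a$ as in Lemma \ref{family}, $H=\lfloor c_1a^{-1/s}\rfloor$ and $T=2\sqrt{\log n}$. Then $aT\to0$ and $H\to\infty$, uniformly in $\lambda$. Draw $x$ as in Lemma \ref{poisson}.

\medskip
\noindent$\bullet$ \emph{The fields.} Let $(\omega_\bi)$ be independent fair bits, and let $\be=(1,0,\dots,0)$. Call $\{\bi,\bi+\be\}$ a domino if $\omega_\bi=1$ and $\omega_{\bi+\be}=0$. Dominoes are disjoint. Call the remaining sites singles; a site is a single with probability $1/2$. Declare each single and each domino active with probability $2\tau$, independently. Independently draw the values of active singles from $p_{x,t}$, those of active dominoes from $q_t$, and those of all other sites from $P_0$.

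Let $A_1$ and $A_2$ count the singles and dominoes contained in $\I\setminus\J$. For large $n$, we have $n/8\leq\E A_j\leq n/2$ and $Var(A_j)\leq Cn$. Put $\mu_j=2\tau\E A_j$ and $\kappa=\mu_1^2a^2/(2\mu_2)$. Then $\kappa\leq na^2$, so
\begin{equation}\label{small}
\kappa\vartheta/H\leq C_\tau c_0/\sqrt{1+n_0}.
\end{equation}
By (\ref{q}), $q_t$ is a density for all $t\leq\vartheta$ if $c_0$ is small.

Fix $(x,t)$ and attach the random choices for a domino to its first site. Then $W_\bi$ is a fixed function of i.i.d.\ variables at $\bi-\be$, $\bi$ and $\bi+\be$. The field is thus stationary and 2-dependent. Its predictors are i.i.d.\ with law $\nu$, and its marginal density is $1+\tau(p_{x,t}-1)$. By Lemma \ref{family}, it lies in the required subclass whenever (\ref{good}) holds. We compare $t=0$ with $t=\vartheta$.

\medskip
\noindent$\bullet$ \emph{The located sites.} Change the law of the active singles in $\J$ to $P_0$, and that of the active dominoes meeting $\J$ to $q_0$. At most $n_0$ independent draws are changed. Each has Kullback--Leibler divergence at most $Ca^2(1+H^{-1}\sum_kx_k^2)$ or $C(\kappa\vartheta/H)^2$, by the $\chi^2$ bound and (\ref{q}). Pinsker's inequality, averaged over $x$, and (\ref{small}) bound the cost in total variation by
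\[
C\sqrt{n_0}\,(a+\kappa\vartheta/H)\leq C_\tau\sqrt{c_0}.
\]

\noindent$\bullet$ \emph{The other sites.} After this change, let $\mathcal E$ record the sites and values in $\J$ and in the active dominoes meeting $\J$. Let $\Xi$ be the point measure of the values of the active singles and dominoes contained in $\I\setminus\J$. All remaining sites of $\I$ carry independent $P_0$ values. This includes the sites of dominoes cut by the boundary, because $q_t$ has marginals $P_0$. So $\mathcal D_\J$ is obtained from $(\mathcal E,\Xi)$ by adding independent $P_0$ points until there are $n$ observations. This operation does not depend on $(x,t)$. We define it arbitrarily when there are too many points.

Given $\omega$, the record $\mathcal E$ is independent of $(x,\Xi)$ and its law does not depend on $t$. The two counts forming $\Xi$ are independent Binomial$(A_j,2\tau)$ variables. We use the bounds
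\[
d_{TV}(\mathrm{Bin}(k,p),\mathrm{Poi}(kp))\leq p,\qquad d_{TV}(\mathrm{Poi}(\mu'),\mathrm{Poi}(\mu))\leq|\mu'-\mu|/\sqrt\mu .
\]
The first is in \cite{bh} and the second follows from Pinsker's inequality. They show that the law of $(\mathcal E,\Xi)$ is within
\[
\sum_{j=1}^2\Big(2\tau+\frac{2\tau\sqrt{Var(A_j)}}{\sqrt{\mu_j}}\Big)\leq C\sqrt\tau
\]
of $\mathrm{law}(\mathcal E)\otimes\mathcal L_t$. By Lemma \ref{poisson}, $d_{TV}(\mathcal L_0,\mathcal L_\vartheta)\leq C/n$.

Finally, condition $x$ on (\ref{good}), whose probability tends to one by Chebyshev's inequality. The two laws of $\mathcal D_\J$ are at distance at most $C\sqrt\tau+C_\tau\sqrt{c_0}+o(1)$. Our order of choices makes this at most $1/2$. \hfill$\square$

\begin{lemma}\label{iid}
For small $\lambda_0$ and all $\lambda\leq\lambda_0$, an angle at least $c\min\{1,(n\lambda)^{-1/2}+\sqrt{H_\lambda}/(n\lambda)\}$ is hidden from the full data.
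\end{lemma}

\noindent\textit{Proof.} Use i.i.d.\ fields and $\tau=1$. For $H=1$ and $x_1=1$, the divergence between the samples at $t=\vartheta$ and $t=0$ is at most $Cna^2\vartheta^2$. So $c\min\{1,(n\lambda)^{-1/2}\}$ is hidden. This proves the lemma if $H_\lambda\leq n\lambda$.

Otherwise take $H=\lfloor c_1a^{-1/s}\rfloor$. Then $na^2/H\leq C$ and $H\geq cn^{1/(2s+1)}$. Let the $x_k$ be independent, equal to $0,1,-1$ with probabilities $1/2,1/4,1/4$. The slice labels of the observations have a law free of $(x,t)$. Given the labels, different slices are independent under the mixture.

Let $J_k$ be the number of points in slice $k$. Take as reference law the density $p_{0,0}$ conditioned on that slice. The likelihood of these points is
\[
\Lambda_t=\E_{x_k}\prod_{j=1}^{J_k}(1+ax_kv_t(w_j))\geq\frac12,\qquad v_t=g_{k,t}/p_{0,0}.
\]
Here $v_t$ is centered, $|v_t|\leq2$ and $|v_\vartheta-v_0|\leq C\vartheta$. Expand the product. Terms indexed by different subsets are orthogonal, and the linear terms vanish. The divergence in slice $k$ is thus at most
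\[
2\int(\Lambda_\vartheta-\Lambda_0)^2\leq\vartheta^2\sum_{j\geq2}\binom{J_k}{j}(Ca^2)^j .
\]
Since $\E\binom{J_k}j\leq(n/H)^j/j!$, the total divergence is at most $C\vartheta^2n^2a^4/H$. Take $\vartheta=c\min\{1,\sqrt{H_\lambda}/(n\lambda)\}$ and condition on (\ref{good}), whose probability tends to one. \hfill$\square$

\begin{lemma}\label{upper}
For a field in $\mathcal P$, assumed $\ell$-dependent when $j=3$, and for unit vectors $u,v$,
\[
\E|u^T(\widehat\Delta_j-\Delta_H)v|\leq C\,\frac{\|\Theta^Tu\|+\|\Theta^Tv\|}{\sqrt n}+C\epsilon_j,
\]
where
\[
\epsilon_1=\frac Hn,\qquad \epsilon_2=\frac{\sqrt H+H\sqrt{\chi(n_1/3)}}n,\qquad \epsilon_3=\frac{\sqrt H+H/\sqrt{n_0}}n .
\]
\end{lemma}

\noindent\textit{Proof.} Put $\xi_\bi=(V_\bi-\Theta)^Tu$ and $\xi'_\bi=(V_\bi-\Theta)^Tv$. Their squared norms are at most $CH$, since $\sum_l\phi_l^2\leq CH$. Their covariance matrices are bounded by $C$ in operator norm, by orthonormality and Assumption 3.1. By Lemma \ref{mix}(b), an average of either over at least $n/4$ sites has covariance bounded by $C/n$ in operator norm, and mean squared norm at most $CH/n$. This bounds the terms of $u^T(\widehat\Delta_j-\Delta_H)v$ that are linear in the averages. It also bounds the quadratic term when $j=1$.

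For $j=2$ we must bound $\E|\langle\xi,\xi'\rangle|$, where $\xi$ and $\xi'$ are averages over opposite outer thirds. Put $\sigma=\sqrt{H/n}$ and $\widetilde\xi=\xi/\sqrt{\|\xi\|+\sigma}$, and define $\widetilde\xi'$ likewise. Apply Lemma \ref{mix}(a) to the entries of $\widetilde\xi\widetilde\xi^T$ and $\widetilde\xi'\widetilde\xi'^T$:
\begin{align*}
\E\langle\widetilde\xi,\widetilde\xi'\rangle^2
&\leq\mathrm{tr}\big(\E[\widetilde\xi\widetilde\xi^T]\,\E[\widetilde\xi'\widetilde\xi'^T]\big)+2\pi\chi(n_1/3)\big(\E\|\widetilde\xi\|^4\,\E\|\widetilde\xi'\|^4\big)^{1/2}\\
&\leq\frac C{n\sigma}\,\sigma+C\chi(n_1/3)\,\sigma^2 .
\end{align*}
By the Cauchy--Schwarz inequality, $\E|\langle\xi,\xi'\rangle|\leq C\sigma(\E\langle\widetilde\xi,\widetilde\xi'\rangle^2)^{1/2}\leq C\epsilon_2$.

For $j=3$, split $n^{-2}\sum_{\bi,\bj}\langle\xi_\bi,\xi'_\bj\rangle$ into far pairs, with $\|\bi-\bj\|>\ell$, and near pairs. A far term has second moment at most $CH$, by independence. The far terms at $(\bi,\bj)$ and $(\bi',\bj')$ are orthogonal unless both $\bi$ and $\bj$ lie within distance $\ell$ of $\{\bi',\bj'\}$. This leaves $O(n^2)$ quadruples, so the far pairs contribute $C\sqrt H/n$.

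For each lag $\|\bk\|\leq\ell$, the fields $\langle\xi_\bi,\xi'_{\bi+\bk}\rangle$ and $u^TV_\bi V_{\bi+\bk}^Tv$ are stationary, $3\ell$-dependent and bounded by $CH$. Their means differ by $u^T\Delta_Hv=O(1)$. The average of the first over the pairs in $\I$ therefore differs from $u^T\widehat\Omega_\bk v$ by at most $C(H/\sqrt{n_0}+1)$ in $L^1$. The corrected near pairs contribute at most $C\epsilon_3$. \hfill$\square$

\subsection{Proof of Theorem \ref{edr} and Corollary \ref{thr}}

\noindent$\bullet$ \emph{Lower bounds.} By (\ref{lecam}), Lemma \ref{iid} gives the lower bound in (ii), and that bound holds for every $\J$. It also gives those in (i) and (iii) in two cases. If $n\lambda<1$, it is a constant. If $\lambda>n^{-s/(s+1)}$, then $H_\lambda\leq\sqrt{n\lambda}$ and the term $(n\lambda)^{-1/2}$ dominates.

For the remaining $\lambda$, Lemma \ref{field} with $n_0=0$ completes (i). It completes (iii) when $n_0\lambda\leq c_0$. If $n_0\lambda>c_0$ and $s\geq1/2$, then $n_0>c_0H_\lambda$, and Lemma \ref{iid} again suffices.

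To obtain the Remark, note that $\|\sum_kx_k\psi_k\|_{s,\infty}\leq CH^s\max_k|x_k|$. Lemma \ref{iid} is thus unchanged. The proof of Lemma \ref{field} applies with $H=\lfloor c(aT)^{-1/s}\rfloor\asymp(\lambda\log n)^{-1/(2s)}$, which still tends to infinity.

\medskip
\noindent$\bullet$ \emph{Upper bounds.} Let $Q=(M-fI_d,\ m)$, and let $Q_H$ be its entrywise projection onto the span of the $\phi_l$. Then $\Delta_H=\int Q_HQ_H^T$, and
\begin{equation}\label{approx}
\|Q-Q_H\|_2\leq CH^{-s}.
\end{equation}
Indeed, Poincar\'e's inequality on each slice bounds the left side by $CH^{-s_0}$ times the $L^2$ distance from $Q^{(s_0)}$ to its slice averages. The square of that distance is at most $H\iint_{|y-y'|\leq1/H}\|Q^{(s_0)}(y)-Q^{(s_0)}(y')\|^2\leq CH^{-2\alpha}$.

If $\Gamma v=0$, then $Cov(Z|Y)v=v$ almost surely. Hence $\E(r(Y)^Tv)^2=v^T(I_d-\E\,Cov(Z|Y))v=0$. It follows that $r^Tv=0$ and $Rv=v$, so $v^TQ=0$ and $\Delta_Hv=0$. If $u$ is a unit vector in the range of $\Gamma$, Assumption 3.1 gives
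\[
\lambda\leq\int\|(I_d-R)u+rr^Tu\|^2f\leq C\|u^TQ\|_2^2 .
\]
Take $H=\lceil C_1H_\lambda\rceil$ with $C_1$ large. By (\ref{approx}), $\Delta_H$ has the same range as $\Gamma$, and its nonzero eigenvalues are at least $c\lambda$.

We use the Davis--Kahan inequality in the following form \cite{yws}. If a symmetric matrix $A$ has a gap $g$ between its $N$th and $(N+1)$th eigenvalues, and $A'$ is symmetric, their projectors onto the first $N$ eigenvectors differ by at most $C\|A'-A\|/g$.

Put $G=\Delta_H+\lambda I_d$, $\widehat G=\widehat\Delta_j+\lambda I_d$ and $\rho=\|G^{-1/2}(\widehat G-G)G^{-1/2}\|$. Lemma \ref{upper}, applied in an eigenbasis of $G$, gives
\[
\E\rho\leq C\big((n\lambda)^{-1/2}+\epsilon_j/\lambda\big).
\]
If $\rho\leq1/2$, then $\widehat G$ is positive definite and $\|\lambda\widehat G^{-1}-\lambda G^{-1}\|\leq2\rho$. The matrix $-\lambda G^{-1}$ has eigenvalues at least $-1/(1+c)$ on the range of $\Gamma$, and eigenvalue $-1$ on its complement. So the projector $\widehat\Pi$ onto the $N$ leading eigenvectors of $\widehat\Delta_j$ satisfies $\|\widehat\Pi-\Pi\|\leq C\rho$. This inequality is trivial if $\rho>1/2$.

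The case $j=1$ proves (i). It also proves (iii) for cubes of side less than $2\ell$, and $j=3$ proves (iii) for the others. For (ii) we may assume $\sqrt{H_\lambda}\leq n\lambda$, that is, $H_\lambda\leq n^{2/(4s+1)}$. Since $n_1\geq n^{1/L}$, we have $H\chi(n_1/3)\leq C$, and so $\epsilon_2\leq C\sqrt H/n$. This proves the theorem. Corollary \ref{thr} follows by substituting $H_\lambda=\lambda^{-1/(2s)}$. \hfill$\square$

\subsection{Proof of Theorem \ref{save}}

\noindent$\bullet$ \emph{Lower bound.} Given a symmetric estimator $\widetilde\Gamma$, let $\widetilde\Pi$ project onto the $N$ leading eigenvectors of $(\widetilde\Gamma+\widetilde\Gamma^T)/2$. On $\mathcal P(\lambda)$, the Davis--Kahan inequality gives $\|\widetilde\Gamma-\Gamma\|\geq c\lambda\|\widetilde\Pi-\Pi\|$. Apply Theorem \ref{edr}(i) with $\lambda=\lambda_0$ and with $\lambda=n^{-2s/(2s+1)}$.

\medskip
\noindent$\bullet$ \emph{Stochastic error.} Write $\widehat\eta=(\widehat f,\widehat m,\widehat M)$, $\eta_b=\E\widehat\eta=(f_b,m_b,M_b)$ and $\xi=\widehat\eta-\eta_b$. Put $\zeta=(r,R)$, $\zeta_b=(m_b,M_b)/f_b$ and $\widehat\zeta=(\widehat r,\widehat R)$. On $[0,1]$ we have $f_b\geq1/(2B)$ and $\|\eta_b'\|\leq C/b$. Since $K\geq0$, the functions $\zeta$, $\zeta_b$ and $\widehat\zeta$ are bounded by a constant.

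Let $\mathcal A(y)$ be the derivative of $(f,m,M)\mapsto\Upsilon(m/f,M/f)$ at $\eta_b(y)$. Then $\|\mathcal A\|\leq C$ and $\|\mathcal A'\|\leq C/b$. Pointwise on $[0,1]$,
\begin{equation}\label{taylor}
\|\Upsilon(\widehat\zeta)-\Upsilon(\zeta_b)-\mathcal A\xi\|\leq C\xi_*,\qquad \xi_*=\min(\|\xi\|,\|\xi\|^2).
\end{equation}
If $\|\xi\|\leq1/(4B)$, the floor $e$ is inactive and this is Taylor's formula. Otherwise it follows from boundedness.

Let $\mathcal H$ be the Sobolev space on $[0,1]$ with $\|g\|_{\mathcal H}^2=\|g\|_2^2+b^2\|g'\|_2^2$. Averaging over an interval of length $b$ shows that point evaluations have squared norm at most $C/b$ in the dual $\mathcal H^*$. Also $\|K_b(\cdot-y)\|_{\mathcal H}^2\leq C/b$. Let $\mathbb F$ be the law of $Y$ and $\mathbb F_n$ its empirical version. Lemma \ref{mix}(b) gives
\[
\E\|\xi\|_{\mathcal H}^2+\E\|\mathbb F_n-\mathbb F\|_{\mathcal H^*}^2\leq C/(nb).
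\]
Moreover $\|\mathcal A\xi\|_{\mathcal H}+\|\xi_*\|_{\mathcal H}\leq C\|\xi\|_{\mathcal H}$, because $\xi_*$ is a Lipschitz function of $\xi$ that vanishes at zero. Therefore
\begin{align*}
\E\Big\|\int\mathcal A\xi\,d(\mathbb F_n-\mathbb F)\Big\|+\E\int\xi_*\,d\mathbb F_n
&\leq C\,\E\big(\|\xi\|_{\mathcal H}\|\mathbb F_n-\mathbb F\|_{\mathcal H^*}+\|\xi\|_2^2\big)\\
&\leq C/(nb).
\end{align*}
The terms $\int\Upsilon(\zeta_b)\,d(\mathbb F_n-\mathbb F)$ and $\int\mathcal A\xi\,d\mathbb F$ are centered averages of bounded functions of $W_\bi$. They are $O(n^{-1/2})$ in $L^1$, and $\E\|\overline Z\|^2\leq C/n$. Integrating (\ref{taylor}) against $\mathbb F_n$, we obtain
\[
\E\Big\|\widehat\Gamma_{\mathbf n}+I_d-\int\Upsilon(\zeta_b)\,d\mathbb F\Big\|\leq C\Big(\frac1{\sqrt n}+\frac1{nb}\Big).
\]

\noindent$\bullet$ \emph{Bias.} Put $[g]^2=\iint_{[0,1]^2}K_b(y-y')\|g(y)-g(y')\|^2\,dy\,dy'$. Assumptions 3.1 and 3.2 give $[\zeta]\leq Cb^{\bar s}$. The extension of $f$ by zero has $L^2(\mathbb{R})$ increments of order $t^{\bar s}+t^{1/2}$, and convolution does not increase them. Thus $[f_b]\leq C(b^{\bar s}+b^{1/2})$. We have
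\[
\zeta_b(y)-\zeta(y)=\frac1{f_b(y)}\int_0^1K_b(y-y')f(y')\big(\zeta(y')-\zeta(y)\big)\,dy',
\]
so $\|\zeta_b-\zeta\|_2\leq C[\zeta]$. Let $G=\Upsilon'(\zeta)/f_b$. Expand $\Upsilon$ to first order and symmetrize in $(y,y')$. Up to $O([\zeta]^2)$, the bias $\int(\Upsilon(\zeta_b)-\Upsilon(\zeta))\,d\mathbb F$ equals
\[
\frac12\iint_{[0,1]^2}K_b(y-y')f(y)f(y')\big(G(y)-G(y')\big)\big(\zeta(y')-\zeta(y)\big)\,dy\,dy' .
\]
The norm of this integral is at most $C[G][\zeta]\leq C([\zeta]+[f_b])[\zeta]\leq C(b^{2\bar s}+b^{\bar s+1/2})$. This proves (\ref{kernel}). The stated bandwidth then gives the upper bound in (\ref{minimax}). \hfill$\square$

\subsection{Proof of Corollary \ref{gap}}

The lower bound in (\ref{minimax}) used only fields in this subclass. On it, $\Gamma=\int QQ^T$. By orthogonality and (\ref{approx}), $\|\Gamma-\Delta_H\|\leq CH^{-2s}$. We may take $\chi(t)=0$ for $t>2$ in Lemma \ref{upper}, which yields
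\[
\E\|\widehat\Delta_2-\Gamma\|\leq C\big(n^{-1/2}+\sqrt H/n+H^{-2s}\big).
\]
The choice $H=\lceil n^{2/(4s+1)}\rceil$ completes the proof. \hfill$\square$

\end{document}
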